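\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.5in,10in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\e}{\mathbf e}
\newcommand{\Teps}{T_\varepsilon}
\DeclareMathOperator{\diam}{diam}

\title{Entropic transport maps from heavy-tailed sources:\\ moment threshold and minimax exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft multivariate ranks are entropic optimal transport maps onto a bounded reference measure. Masud, Werenski, Murphy and Aeron proved that the sample entropic map has squared error $O(n^{-1/2})$ when the source is subgaussian and the target is bounded, with a constant exponential in $\varepsilon^{-2}$. We show that in dimension $d\ge2$ a moment of order $p>\max\{2,d/2\}$ suffices, and that the constant is at most $\varepsilon^{-\max\{1,d/4\}}$ up to logarithms. The threshold cannot be lowered. More generally, we determine the minimax exponent for every $p>0$ and every $d\ge2$, and prove that the sample entropic map attains it. For $d\ge3$ it equals
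\[
\min\Big\{\frac12,\ \frac p{p+2},\ \frac{2p}{2p+d},\ \frac{2p^2}{2p^2+2p+d}\Big\},
\]
and a different formula holds in the plane. The same exponent is attained for unbounded targets with moments of all orders.
\end{abstract}

\section{Introduction}
Rank statistics are valued largely because they remain reliable on heavy-tailed data. In several dimensions a rank can be defined by transporting the data to a uniform measure \cite{DS}. Masud, Werenski, Murphy and Aeron \cite{MWMA} used the entropic map of \cite{PNW} for this purpose, and obtained a differentiable \emph{soft rank} that is computed by Sinkhorn's algorithm. Their main theorem \cite[Theorem 2]{MWMA} bounds the squared error of the sample entropic map by $O(n^{-1/2})$ for a subgaussian source and a bounded target.

The other finite-sample results that we know for this problem also require light tails. The rate is $n^{-1}$ when both measures are bounded \cite{RS}, and when the source is subgaussian and the target has a fixed finite support \cite{GM}. For two subgaussian measures, \cite{WMA} obtains $L^1$ error $n^{-1/6}$ with a batched estimator. On bounded domains, \cite{Str} gives bounds polynomial in $1/\varepsilon$, and \cite{LOW} finds the joint minimax rates in $n$ and $\varepsilon$ for the cost and the coupling density (for $d>4$ in the quadratic case). Yet the entropic coupling exists without any moment condition \cite{GNB}. We ask how well its map can be estimated from a source with only $p$ moments.

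Our contributions are as follows.
\begin{itemize}
\item[\textbf{(C1)}] We prove the $n^{-1/2}$ rate of \cite{MWMA}, for the same estimator and loss, under a moment of order $p>\max\{2,d/2\}$. The constant becomes polynomial in $1/\varepsilon$. For every $p>0$ we obtain an explicit polynomial rate (Theorem \ref{thm:upper}).
\item[\textbf{(C2)}] We show that no estimator has a better exponent, for any $p>0$ and $d\ge2$, even if the source is known (Theorem \ref{thm:lower}).
\item[\textbf{(C3)}] We extend the rates to unbounded targets with moments of all orders, which addresses a question raised in \cite{MWMA}, and to the soft rank energy of heavy-tailed data (Corollaries \ref{cor:target} and \ref{cor:sre}).
\end{itemize}

\paragraph{Paper outline:} Section \ref{sec:back} recalls the definitions, and Section \ref{sec:main} states and discusses the results. All proofs are in the supplement.

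\paragraph{Notation:} $B_r$ is the closed Euclidean ball of radius $r$ about $0$, and $\mathcal P(B_r)$ is the set of probability measures on it. $\mathcal P_p(M)$ is the set of probability measures on $\R^d$ with $\int\|x\|^p\,dP\le M^p$. We write $P^n,Q^n$ for the empirical measures of independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$. A \emph{dyadic} number is an integer power of $2$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $d$ and $p$.

\section{Background on Entropic Maps and Soft Ranks}\label{sec:back}
For any probability measures $P,Q$ on $\R^d$ and any $\varepsilon>0$, there is exactly one coupling of $P$ and $Q$ of the form
\begin{equation}\label{eq:form}
d\pi=\gamma\,d(P\otimes Q),\qquad \gamma(x,y)=\exp\big(x\cdot y/\varepsilon-\varphi(x)-\psi(y)\big),
\end{equation}
with $\varphi,\psi$ real-valued and measurable \cite[Theorem 1.3 and Corollary 2.6]{GNB}. It minimizes $\int\frac12\|x-y\|^2d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,P\otimes Q)$ over couplings whenever the minimum is finite.

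\begin{definition}[Entropic map \cite{PNW}]
If $Q$ has a finite mean, the entropic map is $\Teps(x)=\E_\pi[Y\mid X=x]$. If $\hat\varphi,\hat\psi$ are the potentials in \eqref{eq:form} for $(P^n,Q^n)$, the sample entropic map is
\[
\Teps^{n,n}(x)=\frac{\sum_jY_j\exp(x\cdot Y_j/\varepsilon-\hat\psi(Y_j))}{\sum_j\exp(x\cdot Y_j/\varepsilon-\hat\psi(Y_j))}.
\]
\end{definition}

\begin{definition}[Soft rank energy \cite{MWMA}]
Let $\mathtt R$ be the entropic map from $P_\lambda=\lambda P_X+(1-\lambda)P_Y$, $0<\lambda<1$, to $\mathrm{Unif}([0,1]^d)$. With independent $X,X'\sim P_X$ and $Y,Y'\sim P_Y$, put
\[
\mathtt{sRE}^2=2\E\|\mathtt R(X)-\mathtt R(Y)\|-\E\|\mathtt R(X)-\mathtt R(X')\|-\E\|\mathtt R(Y)-\mathtt R(Y')\|.
\]
The sample version $\mathtt{sRE}_{m,n}^2$ averages over all pairs from $m$ draws of $P_X$ and $n$ draws of $P_Y$. It replaces $\mathtt R$ by a sample entropic map computed from independent samples of size $m+n$.
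\end{definition}

\section{Estimation under Finite Moments}\label{sec:main}
\subsection{Convergence of the Sample Entropic Map}
Put $p_d=\max\{2,d/2\}$ and
\[
\alpha=\alpha(p,d)=\begin{cases}
\min\Big\{\dfrac12,\ \dfrac{2p}{3p+2},\ \dfrac{2p^2}{2p^2+2p+1}\Big\},&d=2,\\[3mm]
\min\Big\{\dfrac12,\ \dfrac p{p+2},\ \dfrac{2p}{2p+d},\ \dfrac{2p^2}{2p^2+2p+d}\Big\},&d\ge3.
\end{cases}
\]
Then $\alpha=1/2$ if and only if $p\ge p_d$.

\begin{theorem}\label{thm:upper}
Let $d\ge2$, $p>0$, $P\in\mathcal P_p(M)$ and $Q\in\mathcal P(B_r)$, and put $\rho=2+rM/\varepsilon$. For all $n\ge2$,
\[
\E\|\Teps^{n,n}-\Teps\|_{L^2(P)}^2\lesssim r^2\rho^{p}(\log n)^{d+4}\,n^{-\alpha}.
\]
If $p>p_d$, then also
\[
\E\|\Teps^{n,n}-\Teps\|_{L^2(P)}^2\lesssim r^2\rho^{\max\{1,d/4\}}(\log\rho)^{d+1}\,n^{-1/2}.
\]
\end{theorem}

The second bound contains the rate of \cite[Theorem 2]{MWMA}, since a $\sigma^2$-subgaussian measure lies in $\mathcal P_p(M)$ with $M\lesssim\sigma$. The constant in \cite{MWMA} includes the factor $\exp(8rd\sigma^2/\varepsilon^2)$.

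The proof is in Section \ref{sec:upper}. The arguments of \cite{PNW,MWMA} pass through the error in the transport cost, which under heavy tails is dominated by outliers and may be infinite. We instead test the marginal equations against a bounded increasing function of the difference of the potentials, much as one tests an elliptic equation against a truncation of its solution.

\subsection{Optimality of the Exponent}
\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $p,M,r,\varepsilon,\eta>0$. For all sufficiently large $n$ there is $P\in\mathcal P_p(M)$ such that
\[
\inf_{\widetilde T}\ \sup_{Q\in\mathcal P(B_r)}\E\|\widetilde T-\Teps\|_{L^2(P)}^2\ge n^{-\alpha-\eta},
\]
where the infimum is over all estimators that use $P$ and the two samples.
\end{theorem}

Thus the minimax risk over $\mathcal P_p(M)\times\mathcal P(B_r)$ is $n^{-\alpha+o(1)}$, and $\Teps^{n,n}$ attains it without knowing $p$. In particular the rate $n^{-1/2}$ is impossible for $p<p_d$, and the rate $n^{-1}$ of \cite{RS,GM} does not extend to any finite moment class.

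The proof, in Section \ref{sec:lower}, builds a circuit. Many small cells each emit a flow of mass that cannot be detected from the sample. A self-similar tree collects these flows and sends them along a long chain, where they displace the map at every link. The formula for $\alpha$ is different in the plane because less room is available there for the chain.

\begin{remark}
Theorem \ref{thm:lower} concerns the worst case over these classes. It does not exclude faster rates for subgaussian sources, or for the particular target $\mathrm{Unif}([0,1]^d)$.
\end{remark}

\subsection{Unbounded Targets and the Soft Rank Energy}
\begin{corollary}\label{cor:target}
Let $d\ge2$, let $P$ have a finite $p$-th moment, and let $Q$ have finite moments of all orders. Then $\E\|\Teps^{n,n}-\Teps\|_{L^2(P)}^2\le n^{-\alpha+o(1)}$ for each fixed $\varepsilon>0$.
\end{corollary}

\begin{corollary}\label{cor:sre}
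Let $d\ge2$ and let $P_X,P_Y$ have finite $p$-th moments. For fixed $\lambda$ and $\varepsilon$,
\[
\E\big(\mathtt{sRE}_{m,n}^2-\mathtt{sRE}^2\big)^2=O\Big(\frac{\log^{d+4}(m+n)}{(m+n)^{\alpha}}+\frac1m+\frac1n\Big).
\]
The logarithm can be omitted if $p>p_d$.
\end{corollary}

Both are proved in Section \ref{sec:cor}.

\section{Conclusion and Future Directions}
The sample entropic map has the optimal exponent on every finite moment class in every dimension $d\ge2$. Our upper and lower bounds differ by a factor $n^{o(1)}$, whose true size remains open. It would also be useful to know the exact rate for the uniform target, and the exponent when the target is heavy-tailed as well.

\begin{thebibliography}{99}\small
\bibitem{Ass} P. Assouad. Plongements lipschitziens dans $\R^n$. \emph{Bull. Soc. Math. France}, 1983.
\bibitem{Bro} E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 1976.
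\bibitem{CPT} G. Carlier, P. Pegon, L. Tamanini. Convergence rate of general entropic optimal transport costs. \emph{Calc. Var. PDE}, 2023.
\bibitem{DS} N. Deb, B. Sen. Multivariate rank-based distribution-free nonparametric testing using measure transportation. \emph{J. Amer. Statist. Assoc.}, 2023.
\bibitem{FG} N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields}, 2015.
\bibitem{GNB} P. Ghosal, M. Nutz, E. Bernton. Stability of entropic optimal transport and Schr\"odinger bridges. \emph{J. Funct. Anal.}, 2022. arXiv:2106.03670.
\bibitem{GV} S. Ghosal, A. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.}, 2001.
\bibitem{GM} T. Gonzalez, G. Mena. Statistical rates for entropic optimal transport in the discrete to subGaussian regime. arXiv:2609.26647.
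\bibitem{GH} M. Groppe, S. Hundrieser. Lower complexity adaptation for empirical entropic optimal transport. \emph{J. Mach. Learn. Res.}, 2024.
\bibitem{LNS} O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 1999.
\bibitem{LOW} P. K. Leung, R. Okada, S. L.-H. Wong. Minimax estimation in entropic optimal transport. arXiv:2612.36049.
\bibitem{MWMA} S. B. Masud, M. Werenski, J. M. Murphy, S. Aeron. Multivariate rank via entropic optimal transport: sample efficiency and generative modeling. arXiv:2111.00043.
\bibitem{PNW} A.-A. Pooladian, J. Niles-Weed. Entropic estimation of optimal transport maps. arXiv:2109.12004.
\bibitem{Ric} H. Richter. Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten. \emph{Bl\"atter DGVFM}, 1957.
\bibitem{RS} P. Rigollet, A. J. Stromme. On the sample complexity of entropic optimal transport. \emph{Ann. Statist.}, 2025.
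\bibitem{SH} T. Staudt, S. Hundrieser. Convergence of empirical optimal transport in unbounded settings. \emph{Bernoulli}, 2025.
\bibitem{Str} A. J. Stromme. Minimum intrinsic dimension scaling for entropic optimal transport. arXiv preprint, 2023.
\bibitem{WMA} M. Werenski, J. M. Murphy, S. Aeron. Estimation of entropy-regularized optimal transport maps between non-compactly supported measures. arXiv:2311.11934.
\end{thebibliography}

\newpage
\centerline{\huge\textbf{Supplement}}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}
We state the intermediate results, deduce the theorem, and then prove the intermediate results. Here and in Section \ref{sec:lower} we use
\[
\beta=\min\Big\{\frac12,\frac{2p}{2p+d}\Big\},\qquad\theta=\big(1-p(1-\beta)\big)_+,\qquad q=\begin{cases}2p,&d=2,\\ p,&d\ge3.\end{cases}
\]
The number $\beta q/(q+\theta)=\min\{\beta,\ \beta q/(q+1-p+p\beta)\}$ increases with $\beta$. Substituting the two candidates for $\beta$ gives
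\begin{equation}\label{eq:alpha}
\alpha=\frac{\beta q}{q+\theta}.
\end{equation}

After the changes of variable $x\mapsto rx/\varepsilon$ and $y\mapsto y/r$, we may assume $\varepsilon=r=1$ and $P\in\mathcal P_p(\rho)$. Write $T=\Teps$ and $\hat T=\Teps^{n,n}$, and let hats denote objects associated with $(P^n,Q^n)$. Define
\[
\Lambda_\mu(x)=\log\int e^{x\cdot y}d\mu(y),\qquad\mathcal F=\{\Lambda_\mu:\mu\in\mathcal P(B_1)\}.
\]
Members of $\mathcal F$ are convex and $1$-Lipschitz, and vanish at $0$. By \eqref{eq:form} the measure $\mu=e^{-\psi}Q$ is finite. We normalize it to have mass one and take $\varphi=\Lambda_\mu$ everywhere. We do the same for $\hat\varphi$, so that $\hat T=\nabla\hat\varphi$. Almost surely, for all $x$ and $j$,
\begin{equation}\label{eq:marg}
\int\gamma(x,\cdot)\,dQ=\int\hat\gamma(x,\cdot)\,dQ^n=\int\gamma(\cdot,Y_j)\,dP=\int\hat\gamma(\cdot,Y_j)\,dP^n=1.
\end{equation}
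Put $u=\hat\varphi-\varphi$ and $v=\psi-\hat\psi$. Then $|u(x)|\le2\|x\|$ and $\hat\gamma=\gamma e^{v(y)-u(x)}$. Also put
\[
a(x)=\int\gamma\,dQ^n,\qquad \zeta(x)=\Big\|\int(1,y)\,\gamma\,d(Q^n-Q)\Big\|,\qquad h(x)^2=\int(\sqrt{\hat\gamma}-\sqrt\gamma)^2dQ^n,
\]
where the integrals are over $y$. Note that $|a-1|\le\zeta$. Where $\zeta\le1$, Cauchy--Schwarz gives
\begin{equation}\label{eq:tv}
\int|\hat\gamma-\gamma|\,dQ^n\le\sqrt6\,h,
\end{equation}
and so $\|\hat T-T\|\le\sqrt6h+\zeta$. Since always $\|\hat T-T\|\le2$, we have everywhere
\begin{equation}\label{eq:point}
\|\hat T-T\|^2\le12h^2+4\zeta.
\end{equation}

Call a bounded $C^1$ function $\Theta:\R\to\R$ \emph{admissible} if $\Theta(0)=0$, $0<\Theta'\le1$, and $\log\Theta'$ is $\frac12$-Lipschitz. Define
\[
\cE_\Theta(x,y)=\Theta'(u(x))(\hat\gamma-\gamma)-\big[\Theta(v(y))-\Theta(u(x))\big]\gamma,\qquad\bar\cE_\Theta(x)=\int\cE_\Theta(x,y)\,dQ^n(y).
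\]
The following inequality replaces the modified duality of \cite{PNW}, which corresponds to linear $\Theta$.

\begin{proposition}\label{prop:dual}
Almost surely, every admissible $\Theta$ satisfies $\cE_\Theta\ge\Theta'(u)(\sqrt{\hat\gamma}-\sqrt\gamma)^2$ and
\[
\int\bar\cE_\Theta\,dP\le\int\Theta(u)\,d(aP-P^n)+\int\zeta\,d(P+P^n).
\]
\end{proposition}

We bound the right side on dyadic shells, as in \cite{FG,SH}. Let $A_1=B_1$, let $A_R=B_R\setminus B_{R/2}$ for dyadic $R\ge2$, and let $m_R=P(A_R)\le\min\{1,(2\rho/R)^p\}$. With sums over dyadic $R$ and $t$, set
\[
\mathcal S(L)=\sum_{R\ge1}\log^d(2R)\sum_{1\le t\le\min\{L,R\}}t\,\min\Big\{m_R,\sqrt{m_R(R/t)^{d/2}/n}\Big\}.
\]

\begin{proposition}\label{prop:emp}
For dyadic $L\ge4$ there is a random variable $Z_L$ with $\E Z_L\lesssim\mathcal S(L)$ such that, almost surely, $\int(\bar\cE_\Theta+\zeta)\,dP\le Z_L$ for all admissible $\Theta$ with $|\Theta|\le L$.
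\end{proposition}

A fixed $\Theta$ of size $L$ will control the map on $B_L$. In the plane, a sample-dependent choice controls it on $B_{L^2}$.

\begin{proposition}\label{prop:plane}
Let $d=2$ and let $L$ be dyadic with $4\le L\lesssim n^{1/p}$. Almost surely there is an admissible $\Theta$ with $|\Theta|\le L$ such that
\[
\|\hat T-T\|^2\lesssim(\log n)^2\,\bar\cE_\Theta+\zeta+n^{-2}\qquad\text{on }B_{L^2}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For dyadic $L\ge4$, the function $\Theta(s)=\frac L2\arctan(2s/L)$ is admissible, $|\Theta|\le L$, and $\Theta'(u)\ge1/17$ on $B_L$. By \eqref{eq:point} and Propositions \ref{prop:dual} and \ref{prop:emp},
\begin{equation}\label{eq:main}
\E\|\hat T-T\|_{L^2(P)}^2\lesssim\mathcal S(L)+\rho^pL^{-p}.
\end{equation}
Suppose $p>p_d$. Since $t(R/t)^{d/4}\le R^{p_d/2}$ for $1\le t\le R$,
\[
\mathcal S(L)\lesssim n^{-1/2}\sum_R\sqrt{m_R}\,R^{p_d/2}\log^{d+1}(2R)\lesssim n^{-1/2}\rho^{p_d/2}(\log\rho)^{d+1}.
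\]
Letting $L\to\infty$ proves the second bound.

For general $p$, take $L\asymp n^{\alpha/q}$, so that $L^{-q}\asymp L^\theta n^{-\beta}\asymp n^{-\alpha}$ by \eqref{eq:alpha}. Use $\min\{x,y\}\le x^{1-2\beta}y^{2\beta}$ and $d\beta/2\le p(1-\beta)$. For $1\le t\le\min\{L,R\}$ these give
\[
t\min\Big\{m_R,\sqrt{m_R(R/t)^{d/2}/n}\Big\}\lesssim\rho^p\,tR^{-p(1-\beta)}(R/t)^{d\beta/2}n^{-\beta}\le\rho^p\,t^{1-p(1-\beta)}n^{-\beta}\le\rho^pL^\theta n^{-\beta}.
\]
Apply this for $R\le n^C$, with $C=C(p)$ large, and the bound $Lm_R$ for larger $R$. We obtain $\mathcal S(L)\lesssim\rho^p(\log n)^{d+2}n^{-\alpha}$. For $d\ge3$ we conclude by \eqref{eq:main}. For $d=2$, Propositions \ref{prop:emp} and \ref{prop:plane} bound the risk by a constant times $(\log n)^2\mathcal S(L)+n^{-2}+\rho^pL^{-2p}$, which again gives the claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:dual}}
Integrating $e^{-|t|/2}\le\Theta'(u+t)/\Theta'(u)\le e^{|t|/2}$ gives, for $s$ of either sign,
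\[
\Theta'(u)(1-e^{-s})\le\Theta(u+s)-\Theta(u)\le2\Theta'(u)(e^{s/2}-1).
\]
Take $s=v-u=\log(\hat\gamma/\gamma)$. The right inequality yields
\[
\cE_\Theta\ge\Theta'(u)\big(\hat\gamma-\gamma-2\sqrt{\gamma\hat\gamma}+2\gamma\big),
\]
which is the first claim. Multiply the left inequality by $\hat\gamma$ and integrate against $P^n\otimes Q^n$. By \eqref{eq:marg},
\[
\int\Theta'(u)(1-a)\,dP^n\le\int\Theta(v)\,dQ^n-\int\Theta(u)\,dP^n.
\]
Again by \eqref{eq:marg},
\[
\int\bar\cE_\Theta\,dP=\int\Theta'(u)(1-a)\,dP-\int\Theta(v)\,dQ^n+\int\Theta(u)\,a\,dP.
\]
Eliminate $\int\Theta(v)\,dQ^n$ and use $|\Theta'(u)(1-a)|\le\zeta$. \qed

\subsection{Proof of Proposition \ref{prop:emp}}
We need two lemmas. Fix $R\ge1$ and $\mu\in\mathcal P(B_1)$, and put
\[
g(x,y)=e^{x\cdot y-\Lambda_\mu(x)},\qquad\bar g(y)=\max_{x\in B_R}g(x,y).
\]
The first lemma will bound $\iint\gamma^2$ by a covering number, an idea from \cite{Str}. Both lemmas use Minty's parametrization of monotone sets, which was applied to entropic transport in \cite{CPT}.

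\begin{lemma}\label{lem:env}
$\int\bar g\,d\mu\lesssim R^{d/2}$.
\end{lemma}
\begin{proof}
For $y\in B_1$ choose a maximizer $x(y)$ and put $z(y)=x(y)/\sqrt R+\sqrt R\,y\in B_{2\sqrt R}$. Choose $O(R^{d/2})$ points $y_k$ such that each $z(y)$ is within distance $1$ of some $z(y_k)$. For that $k$, write $x=x(y)$ and $x_k=x(y_k)$. Then
\[
\log\frac{g(x,y)}{g(x_k,y)}=(x-x_k)\cdot(y-y_k)+\log\frac{g(x,y_k)}{g(x_k,y_k)}\le\tfrac14\|z(y)-z(y_k)\|^2\le\tfrac14.
\]
Thus $\bar g\le e^{1/4}\sum_kg(x_k,\cdot)$, and each $g(x_k,\cdot)$ has $\mu$-integral one.
\end{proof}

Let $\mathcal N_R(\cdot,t)$ denote the covering number at radius $t$ for the uniform norm on $B_R$.

\begin{lemma}\label{lem:ent}
We have $\log\mathcal N_R(\mathcal F,t)\lesssim(R/t)^{d/2}$ for $0<t\le R$, and $\log\mathcal N_R(\mathcal F,t)\lesssim R^{d/2}\log^{2d}(2R/t)$ for $0<t\le1$.
\end{lemma}
\begin{proof}
By Bronshtein's theorem \cite{Bro}, the convex $1$-Lipschitz functions on $[-1,1]^d$ that vanish at $0$ have uniform metric entropy $O(t^{-d/2})$. Rescaling gives the first bound; see \cite{GH} for a similar use.

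For the second bound we use moment matching, as \cite{GV} do for normal mixtures. Fix $\mu$ and an integer $k\ge1$. For $i,j\in\mathbb Z^d$ let
\[
U_i=B_R\cap\sqrt R\,(i+[0,1)^d),\qquad V_j=B_1\cap R^{-1/2}(j+[0,1)^d).
\]
Call $(i,j)$ \emph{active} if $g(x,y)\ge e^{-k}\bar g(y)$ for some $(x,y)\in U_i\times V_j$. If $(x,y)$ and $(x',y')$ witness this for $(i,j)$ and $(i',j')$, then
\[
e^{(x-x')\cdot(y-y')}=\frac{g(x,y)\,g(x',y')}{g(x',y)\,g(x,y')}\ge e^{-2k}.
\]
If moreover $i+j=i'+j'$, then $(x-x')\cdot(y-y')\le-\frac12\|i-i'\|^2+O(1)$, so $\|i-i'\|\lesssim\sqrt k$. Since $\|i+j\|\lesssim\sqrt R$, there are $O((Rk)^{d/2})$ active pairs.

On an active pair, let $x_0,y_0$ be the corners of the two cubes, and write
\[
x\cdot y=x\cdot y_0+x_0\cdot(y-y_0)+(x-x_0)\cdot(y-y_0).
\]
The last term lies in $[-d,d]$, where a Taylor polynomial of degree $O(k)$ approximates the exponential with relative error $e^{-k}$. On inactive pairs, approximate $g$ by zero. It follows that for each $x\in B_R$, the function $g(x,\cdot)$ is within $e^{-k}\bar g$ of a linear combination of $K\lesssim R^{d/2}k^{3d/2}$ fixed bounded functions, each of the form $\mathbf 1_{V_j}(y)e^{x_0\cdot y}$ times a monomial.

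Richter's theorem \cite{Ric} states that the integrals of $K+1$ integrable functions against a probability measure can be reproduced by a probability measure with at most $K+2$ atoms. Apply it to these functions and $\bar g$, obtaining $\mu'\in\mathcal P(B_1)$. On $B_R$,
\[
|e^{\Lambda_{\mu'}(x)-\Lambda_\mu(x)}-1|=\Big|\int g(x,\cdot)\,d(\mu'-\mu)\Big|\le2e^{-k}\int\bar g\,d\mu.
\]
By Lemma \ref{lem:env}, some $k\asymp\log(2R/t)$ gives $|\Lambda_{\mu'}-\Lambda_\mu|\le t/4$ on $B_R$.

Write $\Lambda_{\mu'}(x)=\log\sum_le^{x\cdot y_l-c_l}$ with $c_l\ge0$. The sum is at least $e^{-R}$, so capping each $c_l$ at $2R+\log(4(K+2)/t)$ changes its logarithm by at most $t/4$. Rounding $c_l$ to accuracy $t/4$ and $y_l$ to accuracy $t/(4R)$ costs at most $t/2$. There are $\exp(O(Kk))$ possible results, and $3d/2+1\le2d$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:emp}]
Let $\mathcal G$ consist of the functions $\Theta\circ(\Lambda-\varphi)$ with $\Lambda\in\mathcal F$, $\Theta$ admissible and $|\Theta|\le L$. Write $\|\nu\|_{\mathcal G}=\sup_{G\in\mathcal G}|\int G\,d\nu|$. By Proposition \ref{prop:dual} we may take
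\[
Z_L=\|aP-P\|_{\mathcal G}+\|P^n-P\|_{\mathcal G}+\int\zeta\,d(2P+P^n).
\]
Given the $Y_j$, draw independent $X_j'\sim\gamma(\cdot,Y_j)P$. Unconditionally these are i.i.d.\ with law $P$, and $aP$ is the conditional mean of their empirical measure. Jensen's inequality and the independence of $\zeta$ and $P^n$ give
\[
\E Z_L\le2\,\E\|P^n-P\|_{\mathcal G}+3\,\E\int\zeta\,dP.
\]

We have $\E\zeta(x)\le2\sqrt2$ and $\E\zeta(x)^2\le\frac2n\int\gamma^2dQ$. By Lemma \ref{lem:env} with $\mu=e^{-\psi}Q$,
\[
\int_{B_R}\!\int\gamma^2\,dQ\,dP\le\int\sup_{x\in B_R}\gamma(x,y)\,dQ(y)\lesssim R^{d/2}.
\]
Hence $\E\int_{A_R}\zeta\,dP\lesssim\min\{m_R,\sqrt{m_RR^{d/2}/n}\}$, and $\E\int\zeta\,dP\lesssim\mathcal S(L)$.

The $1$-Lipschitz functions on $[-2R,2R]$ that vanish at $0$ have entropy $O(R/t)$ for $t\le R$. Since $d\ge2$, Lemma \ref{lem:ent} shows that $H_R(t)=\log(2\mathcal N_R(\mathcal G,t))$ satisfies
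\[
H_R(t)\lesssim(R/t)^{d/2}\quad(1\le t\le R),\qquad H_R(t)\lesssim t^{-1}R^{d/2}\log^{2d}(2R)\quad(t<1).
\]
Chain through nets of dyadic radii, starting from the net $\{0\}$ at radius $\min\{L,2R\}$. The increments from radius $2t$ to radius $t$ are bounded by $3t$, and there are at most $\mathcal N_R(\mathcal G,t)^2$ of them. Given the sample, their Rademacher average on $A_R$ is at most $3tP^n(A_R)$. By the maximal inequality for finitely many subgaussian variables, it is also $\lesssim t\sqrt{P^n(A_R)H_R(t)/n}$. Symmetrization and Jensen's inequality give
\[
\E\sup_{G\in\mathcal G}\Big|\int_{A_R}G\,d(P^n-P)\Big|\lesssim\sum_{\text{dyadic }t\le\min\{L,R\}}t\min\Big\{m_R,\sqrt{m_RH_R(t)/n}\Big\}.
\]
The terms with $t<1$ sum to $\lesssim\log^d(2R)\min\{m_R,\sqrt{m_RR^{d/2}/n}\}$. Summing over $R$ finishes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:plane}}
Let $R=L^2$ and $\Omega=\{x\in B_R:\zeta(x)\le1\}$. The claim is trivial on $B_R\setminus\Omega$. For $x\in\Omega$ define the approximate subdifferential
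\[
\partial_t\varphi(x)=\{y\in B_1:\ \varphi(x')\ge\varphi(x)+y\cdot(x'-x)-t\text{ for all }x'\in\Omega\},
\]
and define $\partial_t\hat\varphi(x)$ likewise. The latter contains $\hat T(x)$. For $t\ge1$ and $0<\delta\le2$ let
\[
U(t,\delta)=\{u(x):\ x\in\Omega,\ \partial_t\varphi(x)\cap\partial_t\hat\varphi(x)\ne\emptyset,\ \diam\partial_t\hat\varphi(x)\ge\delta\}.
\]
We will concentrate $\Theta'$ near these sets, which are small by the next lemma.

\begin{lemma}\label{lem:count}
Every $6t$-separated subset of $U(t,\delta)$ has $O(\sqrt R/\delta)$ elements.
\end{lemma}
\begin{proof}
Let the $x_i$ be corresponding points. Choose $y_i\in\partial_t\varphi(x_i)\cap\partial_t\hat\varphi(x_i)$ and $y_i'\in\partial_t\hat\varphi(x_i)$ with $\|y_i-y_i'\|\ge\delta/2$. Let $I_i$ be the segment from $y_i$ to $(y_i+y_i')/2$. The affine function
\[
F_{ij}(z)=\hat\varphi(x_j)-\hat\varphi(x_i)-z\cdot(x_j-x_i)+t
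\]
is nonnegative at $y_i$ and $y_i'$. Also $F_{ij}(y_i)\ge u(x_j)-u(x_i)$, because $y_i\in\partial_t\varphi(x_i)$. So $F_{ij}\ge\frac12(u(x_j)-u(x_i))_+$ on $I_i$. For $i\ne j$, $z_i\in I_i$ and $z_j\in I_j$, we obtain
\[
(x_i-x_j)\cdot(z_i-z_j)=F_{ij}(z_i)+F_{ji}(z_j)-2t\ge t\ge1.
\]
Suppose a line with unit direction $\e$ meets $k$ of the segments, and order the intersection points $z_i$ along it. Consecutive increments of $z_i\cdot\e$ and of $x_i\cdot\e$ are positive, with product at least $1$. They sum to at most $2$ and $2R$ respectively, so Cauchy--Schwarz gives $k-1\le2\sqrt R$. Finally, each $I_i$ has length at least $\delta/4$, so it meets one of the $O(1/\delta)$ lines of a square grid of mesh $\delta/8$ that cross $B_1$.
\end{proof}

For dyadic $t\in[1,4R]$ and dyadic $\delta\in[1/n,2]$, choose a maximal $6t$-separated set $U'(t,\delta)\subset U(t,\delta)$. Put
\[
\omega(s)=e^{-|s|/2}+\sum_{t,\delta}\ \sum_{c\in U'(t,\delta)}\frac{\delta^2}te^{-|s-c|/(2t)}.
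\]
Then $\log\omega$ is $\frac12$-Lipschitz. Separation gives $\omega\lesssim1$, and Lemma \ref{lem:count} gives $\int\omega\lesssim L\log n$. So for a large constant $C$, the function $\Theta(s)=(C\log n)^{-1}\int_0^s\omega$ is admissible and $|\Theta|\le L$. By maximality, whenever $\partial_t\varphi(x)\cap\partial_t\hat\varphi(x)\ne\emptyset$,
\begin{equation}\label{eq:diam}
\big(\diam\partial_t\hat\varphi(x)\big)^2\lesssim t(\log n)\,\Theta'(s)+n^{-2}\qquad\text{for }|s-u(x)|\le t.
\end{equation}

Let $w_j=\gamma(\cdot,Y_j)/n$ and $\hat w_j=\hat\gamma(\cdot,Y_j)/n$. On $\Omega$ we have $\sum_jw_j\le2$ and $\sum_j\hat w_j=1$. For $0<w\le n^{-4}$ let $t(w)$ be the least dyadic number that is at least $\min\{\log(2/w),4R\}$. Then for $x\in\Omega$,
\begin{equation}\label{eq:member}
w_j(x)\ge w\ \Rightarrow\ Y_j\in\partial_{t(w)}\varphi(x),\qquad\hat w_j(x)\ge w\ \Rightarrow\ Y_j\in\partial_{t(w)}\hat\varphi(x).
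\end{equation}
Indeed, $Y_j\cdot(x'-x)-\varphi(x')+\varphi(x)=\log(w_j(x')/w_j(x))$ is at most $\log(2/w)$ and at most $4R$, and the same holds with hats.

Fix $x\in\Omega$ and put $z_j=Y_j-\hat T(x)$. Then $\|z_j\|\le2$, $\sum_j\hat w_jz_j=0$, and
\[
\|\hat T-T\|\le\Big\|\sum_jw_jz_j\Big\|+2\zeta.
\]
Let $I=\{j:\hat w_j\ge n^{-4}\}$ and $J=\{j\notin I:w_j\ge n^{-2}\}$. The other indices contribute at most $2/n$ to the sum.

If $w_j<n^{-2}$ for all $j\in I$, then $I$ also contributes at most $2/n$. Otherwise \eqref{eq:member} shows that \eqref{eq:diam} applies with $t=t(n^{-4})\lesssim\log n$, and that $\|z_j\|\le\diam\partial_t\hat\varphi(x)$ for $j\in I$. Since $\|\sum_I\hat w_jz_j\|\le2n^{-3}$, inequality \eqref{eq:tv} and Proposition \ref{prop:dual} give
\[
\Big\|\sum_{j\in I}w_jz_j\Big\|^2\lesssim(\log n)^2\Theta'(u)h^2+n^{-2}\le(\log n)^2\bar\cE_\Theta+n^{-2}.
\]

For $j\in J$ let $t=t(\hat w_j)$ and $s=\log(\hat w_j/w_j)$. Since $w_j\ge\sqrt{\hat w_j}$ and $\hat w_j<1/16$, we have $s\le-t/5$. By \eqref{eq:member}, $Y_j\in\partial_t\varphi(x)\cap\partial_t\hat\varphi(x)$. Admissibility gives
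\[
\frac{\cE_\Theta(x,Y_j)}n=w_j\int_s^0\big[\Theta'(u+\tau)-e^\tau\Theta'(u)\big]d\tau\ge w_j\int_{-t/5}^0(1-e^{\tau/2})\,\Theta'(u+\tau)\,d\tau.
\]
By \eqref{eq:diam}, therefore, $w_j\|z_j\|^2\lesssim(\log n)\,\cE_\Theta(x,Y_j)/n+w_jn^{-2}$. Cauchy--Schwarz now yields $\|\sum_Jw_jz_j\|^2\lesssim(\log n)\bar\cE_\Theta+n^{-2}$. Adding the contributions proves the proposition. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
Fix $0<\eta<1/2$. Constants may now depend on $d,p,\eta$, and $n$ is large. It suffices to prove a lower bound $\gtrsim n^{-\alpha-2\eta}$ with $\varepsilon=1$, targets in a fixed ball $B_C$, and $\int\|x\|^pdP=o(1)$. The maps $x\mapsto C\varepsilon x/r$ and $y\mapsto ry/C$ then give the theorem, since $\eta$ is arbitrary.

We use two priors with matching moments \cite{LNS}, a method applied to the entropic cost in \cite{LOW}. We construct the support of the targets first, then the measures, and then compare the priors.

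\subsection{Self-Similar Networks}
For a segment $e$, let $D_e$ be the closed ball with diameter $e$, and let $D=D_{[0,\e_1]}$. Consider a finite directed graph made of nearest-neighbour edges of a cubic lattice, some of them \emph{marked}. Call it \emph{tidy} if every edge adjacent to a marked edge is unmarked and collinear with it. Two distinct lattice edges have midpoints less than one mesh apart only if they are perpendicular and adjacent. So in a tidy graph the open ball of a marked edge misses $D_e$ for every other edge $e$.

A \emph{pattern} with base $b$ is a tidy graph of mesh $1/b$ such that $0$ and $\e_1$ are vertices, every $D_e$ lies in $D$, and all other vertices and all balls of marked edges lie in the interior of $D$. Let $m$ be its number of marked edges. Comparing volumes gives $m\le b^d$ for a pattern in $\R^d$.

Let $G_0$ be the single marked edge from $0$ to $\e_1$. Obtain $G_{j+1}$ from the pattern by replacing each marked edge with a similar copy of $G_j$, sending $0$ and $\e_1$ to its tail and head. The \emph{arch} $\bar G_k$ is the path
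\[
A=(-1,0),\ (-1,1),\ (0,1),\ (1,1),\ (2,1),\ (2,0)=A'
\]
in the first two coordinates, with its middle edge replaced by $\e_2+G_k$. It has $m^k$ marked edges, pairwise disjoint and of length $b^{-k}$. The \emph{sites} of these graphs are their vertices and the midpoints of their marked edges. All sites of the arch other than $A,A'$ have second coordinate at least $1/2$. The copies of $G_j$ in the arch are its \emph{blocks of order $j$}, and the whole arch is the block of order $k+1$.

\begin{lemma}\label{lem:sep}
Let $e$ be an edge of $\bar G_k$, let $z\notin e$ be a site, and let $j$ be the least order of a block containing both. If $\xi\in e$ and $z_\xi$ is an endpoint of $e$ nearest to $\xi$, then
\[
\|z-\xi\|^2\ge\|z_\xi-\xi\|^2+c\,b^{2(j-k)},
\]
where $c>0$ depends only on the pattern.
\end{lemma}
\begin{proof}
Let $\mathcal K$ be the union of $\{\e_1/2\}$, the vertices of the pattern other than $0,\e_1$, and the balls of its marked edges. This is a compact subset of the interior of $D$. By induction, every edge of every $G_i$ has its ball in $D$, and every site of $G_i$ other than $0,\e_1$ lies in $\mathcal K$.

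Since $z\notin e$, we have $j\ge1$. The block arises by substitution from a tidy graph, which is either a copy of the pattern or the five-edge path. Let $e'$ be the edge of that graph from which $e$ descends, so that $D_e\subset D_{e'}$. By minimality of $j$, either $z$ is a vertex of that graph outside $e'$, or $z$ lies in the copy of $\mathcal K$ belonging to a marked edge other than $e'$. These finitely many compact sets miss $D_{e'}$. By scaling, $\operatorname{dist}(z,D_e)\ge c'b^{j-k}$. Finally, $D_e$ contains the ball about $\xi$ of radius $\|z_\xi-\xi\|$.
\end{proof}

\begin{lemma}\label{lem:pat}
There exist:
\begin{enumerate}
\item[(a)] a pattern in $\R^2$ that is a simple directed path from $0$ to $\e_1$, with $m^{1+\eta}\ge b^2$;
\item[(b)] a pattern in $\R^d$ with $m\ge b^{d-\eta}$ whose unmarked edges form two disjoint trees, one directed away from $0$ and one directed towards $\e_1$, and whose marked edges lead from the first tree to the second.
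\end{enumerate}
\end{lemma}
\begin{proof}
Work in lattice units, with $t$ a large integer, $b=40dt$ and $s=b/2$.

(a) Follow the first axis to $(s,0)$. Traverse the rows of $\{s,\dots,s+4t\}\times\{0,\dots,2t\}$ in alternating directions. Step right once, descend to the axis, and follow it to $b\e_1$. In every row mark the edges between abscissae $s+4i+1$ and $s+4i+2$, for $0\le i<t$.

(b) Let $Z=\{-t,\dots,t\}^{d-1}$. For $0\le i<t$ and $z\in Z$, take the three-edge segment from $(s+4i,z)$ to $(s+4i+3,z)$ and mark its middle edge. Take a spanning tree of each plate $\{s+4i\}\times Z$. Join each of these plates by one edge to a common segment of the line $(t+1)\e_2+\R\e_1$, and join the first plate to $0$ along the axis. Treat the plates $\{s+4i+3\}\times Z$ in the same way using $-(t+1)\e_2+\R\e_1$, and join the last one to $b\e_1$.

All marked edges and all edges off the axis lie within distance $b/4$ of $s\e_1$, so both graphs are patterns. They have at least $t^2$ and $t^d$ marked edges respectively, which suffices for large $t$.
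\end{proof}

By induction, arches of type (a) are simple paths. Arches of type (b) consist of two trees of depth $O(k+1)$, directed away from $A$ and towards $A'$, joined by the marked edges. Type (a) is a discrete snowflake curve in the spirit of \cite{Ass}, and it supplies our chain.

\begin{lemma}\label{lem:chain}
For every $L_0\ge1$ there are an integer $L\asymp L_0$, a number $\lambda\asymp L^{q/p+\eta}$, an orthogonal projection $\Pi$, and distinct points $z_0=A',z_1,\dots,z_L=A$ in a fixed bounded set, with the following properties. The inner points have second coordinate at most $-1/2$. Every step has length at least $1$. With $\xi_i=(z_{i-1}+z_i)/2$,
\[
\lambda\big(\|\Pi(z_l-\xi_i)\|^2-\|\Pi(z_i-\xi_i)\|^2\big)\ge|l-i|\qquad\text{for }l\notin\{i-1,i\}.
\]
\end{lemma}
\begin{proof}
For $d=2$, give $z_i$ first coordinate $2-3i/L$, and let the second coordinates of the inner points alternate between $-1$ and $-2$. Let $\Pi$ project onto the first coordinate. The difference of squares is $9L^{-2}(l-i)(l-i+1)\ge9L^{-2}|l-i|$.

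For $d\ge3$, take an arch of type (a) with $m^k\asymp L_0$. Reflect it in the first axis, list its vertices from $A'$ to $A$, and add $\e_3$ to $z_i$ for odd $i<L$. Then all steps have length at least $1$, because the last edge of the arch already does. Let $\Pi$ project onto the first two coordinates. A block of order $j$ has $\asymp m^j\le b^{2j}$ edges. So $L\asymp m^k$, and by Lemma \ref{lem:sep} any $\lambda\ge Cb^{2k}$ works. Finally $b^{2k}\lesssim L^{1+\eta}$.
\end{proof}

\subsection{Construction of the Measures}
\paragraph{Parameters:} Take a chain from Lemma \ref{lem:chain}, with $L\asymp n^{\alpha/q}$ if $\theta>0$ and $L\asymp1$ otherwise. Regard all its edges as unmarked. Take an arch $\bar G_k$ of type (b), and put $N=m^k$ and $S=b^{2k}$. Choose $k=0$ if $\beta=1/2$, and choose $k$ with $S\asymp(n/L^p)^{\beta/p}$ otherwise. Then
\[
L^p\lesssim\sqrt n,\qquad S\lesssim n,\qquad n^{-\eta}S^{d/2}\lesssim N\le S^{d/2}.
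\]
Put $F=L^{-p}(L^p/n)^\beta$. From \eqref{eq:alpha}, and from $d\beta/(2p)=1-\beta$ when $\beta<1/2$, we get
\begin{equation}\label{eq:par}
LF\asymp n^{-\alpha}\lesssim L^{-q},\qquad F\lesssim(LS)^{-p},\qquad nF^2\asymp(LS)^{-p}S^{d/2}.
\end{equation}
Hence the masses $w=n^{-\eta}(LS)^{-p}/N$ and $f=n^{-2\eta}F/N$ satisfy
\begin{equation}\label{eq:snr}
f/w\lesssim n^{-\eta},\qquad nf^2/w\lesssim n^{-2\eta}.
\end{equation}

\paragraph{Priors:} Fix an integer $K\ge d/\eta$ and let $J=\binom{K+2}2$. There are a constant $\omega>0$ and laws $\nu_0,\nu_1$ on $\{1,\dots,J\}$ such that the moments of total degree at most $K$ of
\begin{equation}\label{eq:match}
(2^j+\sigma\omega,\ 3^j-\sigma\omega),\qquad j\sim\nu_\sigma,
\end{equation}
are the same for $\sigma=0$ and $\sigma=1$. To see this, let $\nu_0$ be uniform. The requirement is a square linear system for $\nu_1$, which includes the equation for total mass. At $\omega=0$ its matrix $((2^a3^{a'})^j)_{a+a'\le K,\,j\le J}$ is an invertible Vandermonde matrix, and its solution is $\nu_0$. So the solution is positive for small $\omega$.

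\paragraph{Potentials:} Write $y_i^-,y_i^0,y_i^+$ for the tail, midpoint and head of the $i$-th marked edge. From now on the vertices of the chain also count as sites. The chain and the unmarked edges of the arch form a tree. Define $W$ on its vertices by $W(A')=0$ and $W(\text{head})=W(\text{tail})+1$ along each edge, and set $W(y_i^0)=0$. With $\Gamma=(\log n)^2$,
\begin{equation}\label{eq:small}
\Gamma\max|W|\lesssim\Gamma L\log n=o(\Gamma^2L).
\end{equation}
Let $\lambda_1=\Gamma^2\lambda$. Choose $\lambda_2\in\{\Gamma^2LS,4\Gamma^2LS\}$ with $\lambda_2/\lambda_1\notin(1/2,2)$. Denote the smaller and the larger of $\lambda_1,\lambda_2$ by $\lambda_{\min}$ and $\lambda_{\max}$; note that $\lambda_{\min}\gtrsim\Gamma^2L$. Let $\kappa$ have the sign of $\lambda_2-\lambda_1$, with $|\kappa|$ a large constant. With $\Pi_1=\Pi$ and $\Pi_2=\mathrm{Id}$, put
\[
\psi_a(y)=\lambda_a\big[\Pi_a(y-A)\cdot\Pi_a(y-A')+\kappa\,y\cdot\e_2\big],\qquad a=1,2.
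\]
For $\sigma\in\{0,1\}$ and $\mathbf j\in\{1,\dots,J\}^N$, define on the sites
\[
\psi=\max\{\psi_1,\psi_2\}+(1-2\sigma)\Gamma W+H\sum_{i=1}^N\frac{j_i}{J+1}\mathbf 1_{\{y_i^0\}},\qquad H=\frac{\lambda_2}{4S}\asymp\Gamma^2L.
\]
Add one more site $y_*=-\kappa\e_2$, with $\psi(y_*)=-\kappa^2\lambda_{\min}/2$.

\paragraph{The source:} An atom \emph{over} $\xi$ is an atom at $x=\nabla\psi_a(\xi)$, where $a=1$ for $\xi$ on a chain edge and $a=2$ for $\xi$ on an arch edge. The measure $P$ consists of three kinds of atoms.
\begin{enumerate}
\item[(i)] For each $i$, follow the directed path from $y_i^+$ to $A'$, along the chain to $A$, and on to $y_i^-$. Add mass $\omega f$ over the midpoint of each of its edges.
\item[(ii)] Parametrize the $i$-th marked edge as $y_i^0+\tau(y_i^+-y_i^0)$, $|\tau|\le1$. Put mass $w$ over each of $\tau=-1,0,1$. For $1\le l\le J$ define $\tau_l>0$ by $1-2\tau_l=(l-\frac12)/(J+1)$. Put mass $f(2^l-2^{l-1})$ over $-\tau_l$ and mass $f(3^l-3^{l-1})$ over $\tau_l$.
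\item[(iii)] Put the remaining mass at $x=0$.
\end{enumerate}
The atoms over the chain have norm $\lesssim\lambda_1$ and total mass $\omega fNL$. Those over the arch have norm $\lesssim\lambda_2$ and total mass $\lesssim N(w+f\log n)\lesssim Nw$. By \eqref{eq:par} their $p$-th moment is
\[
\lesssim fNL\lambda_1^p+Nw\lambda_2^p\lesssim\Gamma^{2p}\big(n^{-2\eta}L^{p\eta}+n^{-\eta}\big)=o(1).
\]
The same estimate shows that their mass is $o(1)$, so (iii) makes sense. The measure $P$ does not depend on $(\sigma,\mathbf j)$.

\paragraph{The targets:} Draw $X\sim P$. Given $X=x$, draw a site $Y=z$ with probability proportional to $e^{x\cdot z-\psi(z)}$. Let $Q_{\sigma,\mathbf j}$ be the law of $Y$. The joint law has the form \eqref{eq:form}, so it is the entropic coupling of $P$ and $Q_{\sigma,\mathbf j}$.

\begin{lemma}\label{lem:best}
For each atom $x$ of $P$, one site minimizes the cost $\psi(z)-x\cdot z$ with a margin of at least $\Gamma$ over all others. For kind (i) it is the tail of the edge if $\sigma=0$, and the head if $\sigma=1$. For kind (ii) it is $y_i^0$ if $1-2|\tau|>j_i/(J+1)$, and the nearer endpoint otherwise. For kind (iii) it is $y_*$.
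\end{lemma}
\begin{proof}
Constants in $O(\cdot)$ in this proof do not depend on $\kappa$. Both $\psi_a$ vanish at $A$ and $A'$. On the arch and the chain,
\[
\psi_2(y)-\psi_1(y)=|\kappa|\,|\lambda_2-\lambda_1|\,y\cdot\e_2+O(\lambda_{\max}).
\]
For large $|\kappa|$ this is at least $|\kappa|\lambda_{\max}/8$ at the other sites of the arch, and at most $-|\kappa|\lambda_{\max}/8$ at the inner sites of the chain. For $x=\nabla\psi_a(\xi)$ the cost equals, up to a term independent of $z$,
\begin{equation}\label{eq:cost}
\lambda_a\|\Pi_a(z-\xi)\|^2+\psi(z)-\psi_a(z).
\end{equation}
This is $O(\lambda_{\max})$ at the endpoints of the edge of $\xi$. So for an atom over the chain, sites of the arch other than $A,A'$ lose by at least $\lambda_{\max}$. The same holds with the chain and the arch exchanged.

Next, $x=\lambda_a(\kappa\e_2+O(1))$. So $y_*$ has cost at least $\lambda_a(\kappa^2/2-O(|\kappa|))$, whereas the endpoints of the edge have cost $O(|\kappa|\lambda_a)$. For $x=0$, the site $y_*$ has cost $-\kappa^2\lambda_{\min}/2$, and all others have cost at least $-O(|\kappa|\lambda_{\min})$. This settles every comparison involving $y_*$.

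For an atom over the chain midpoint $\xi_i$ and $l\notin\{i-1,i\}$, Lemma \ref{lem:chain} and $W(z_l)=l$ show that $z_l$ costs at least $(\Gamma^2-\Gamma)|l-i|$ more than $z_i$. For an atom over an arch edge $e$, Lemma \ref{lem:sep} and \eqref{eq:small} show that arch sites outside $e$ cost at least $c\lambda_2/S-o(\Gamma^2L)\ge\Gamma$ more than the nearer endpoint.

It remains to compare the sites on the atom's own edge. For kind (i), the two endpoints differ in cost by $2\Gamma$, in the stated direction. For kind (ii), \eqref{eq:cost} equals $H(1\mp\tau)^2+o(H)$ at $y_i^\pm$, and $H\tau^2+Hj_i/(J+1)$ at $y_i^0$. By the choice of the $\tau_l$, the stated site wins by $\gtrsim H$.
\end{proof}

\subsection{The Testing Argument}
Let $Q'_{\sigma,\mathbf j}$ be the image of $P$ under the map that sends each atom to its best site. The number of sites is polynomial in $n$, and $e^{-\Gamma}=n^{-\log n}$. So, uniformly in $(\sigma,\mathbf j)$, the laws $Q_{\sigma,\mathbf j}^{\otimes n}$ and $(Q'_{\sigma,\mathbf j})^{\otimes n}$ are within $o(1)$ in total variation, and $\Teps(x)$ is within $o(1)$ of the best site of $x$.

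By Lemma \ref{lem:best}, the atoms over the points $-\tau_l$ send total mass $f(2^{j_i}-1)$ to $y_i^-$. Those over the points $\tau_l$ send $f(3^{j_i}-1)$ to $y_i^+$. The rest of their mass goes to $y_i^0$. Changing $\sigma$ from $0$ to $1$ moves mass $\omega f$ one step forward along every edge of the $i$-th path, and this telescopes to $\omega f(\delta_{y_i^-}-\delta_{y_i^+})$. Hence $Q'_{\sigma,\mathbf j}=\bar Q+\sum_i\Delta_i$, where
\[
\Delta_i=f(2^{j_i}+\sigma\omega)(\delta_{y_i^-}-\delta_{y_i^0})+f(3^{j_i}-\sigma\omega)(\delta_{y_i^+}-\delta_{y_i^0})
\]
and $\bar Q$ does not depend on $(\sigma,\mathbf j)$. By \eqref{eq:snr}, $\bar Q$ is a probability measure with mass at least $w/2$ at each of $y_i^-,y_i^0,y_i^+$.

Under hypothesis $\sigma$, draw the $j_i$ independently from $\nu_\sigma$. We compare the two mixtures of $(Q'_{\sigma,\mathbf j})^{\otimes n}$ by changing the law of one $\Delta_i$ at a time. Condition on the others, and let $\widetilde Q=\bar Q+\sum_{i'\ne i}\Delta_{i'}$ and $g=d\Delta_i/d\widetilde Q$. Then $\widetilde Q$ is a probability measure, $\int g\,d\widetilde Q=0$ and $\int g^2d\widetilde Q\le Cf^2/w$. The density of $(\widetilde Q+\Delta_i)^{\otimes n}$ with respect to $\widetilde Q^{\otimes n}$ is
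\[
\sum_{I\subset\{1,\dots,n\}}\ \prod_{l\in I}g(Y_l).
\]
Terms with different $I$ are orthogonal, and remain so after averaging over $\Delta_i$. By \eqref{eq:match}, those with $|I|\le K$ have the same average under both laws of $\Delta_i$. By \eqref{eq:snr}, the squared $L^2(\widetilde Q^{\otimes n})$ distance between the two averaged densities is therefore at most
\[
4\sum_{s>K}\binom ns\Big(\frac{Cf^2}w\Big)^s\lesssim n^{-2\eta(K+1)}\le n^{-2d}.
\]
Summing over the $N\lesssim n^{d/2}$ steps shows that the two mixtures are within $o(1)$ in total variation. The same then holds for the mixtures of $Q_{\sigma,\mathbf j}^{\otimes n}$. So if $\sigma$ is uniform on $\{0,1\}$, every test for $\sigma$ errs with probability at least $1/3$.

Let $\widetilde T$ be any estimator and let $x$ be the atom over the chain midpoint $\xi_i$. Then $\Teps(x)$ is within $1/4$ of $z_{i-1+\sigma}$, and $\|z_i-z_{i-1}\|\ge1$. Test $\sigma$ by choosing the endpoint nearer to $\widetilde T(x)$. When this test errs, $\|\widetilde T(x)-\Teps(x)\|\ge1/4$. Summing over the chain, the Bayes risk is at least
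\[
\frac{\omega fNL}{48}\asymp n^{-2\eta}LF\asymp n^{-\alpha-2\eta}.
\]
This proves Theorem \ref{thm:lower}. \qed

\section{Proofs of Corollaries \ref{cor:target} and \ref{cor:sre}}\label{sec:cor}
\begin{proof}[Proof of Corollary \ref{cor:target}]
Fix $\eta>0$ and let $r=n^\eta$. Then $\tau=Q(B_r^c)$ decays faster than any power of $n$. Condition the entropic coupling on $\|Y\|\le r$, and let $P',Q'$ be the new marginals. The conditioned law has the form \eqref{eq:form} for $(P',Q')$, so their entropic map is $T'(x)=\E[Y\mid X=x,\|Y\|\le r]$. For large $n$ we have $P'\le2P$. By Theorem \ref{thm:upper}, the corresponding sample map $\hat T'$ satisfies
\[
\E\|\hat T'-T'\|_{L^2(P')}^2\le n^{-\alpha+(p+2)\eta+o(1)}.
\]
Each marginal has changed by at most $\tau$ in total variation. So replacing $L^2(P')$ by $L^2(P)$ costs at most $4r^2\tau$, and the samples can be coupled to agree outside an event $\mathcal B$ of probability at most $2n\tau$. Then
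\[
\E\|\Teps^{n,n}-\hat T'\|_{L^2(P)}^2\le\E\big[(r+\max_j\|Y_j\|)^2\mathbf 1_{\mathcal B}\big].
\]
Also $\Teps(X)-T'(X)=\E[(Y-T'(X))\mathbf 1_{\|Y\|>r}\mid X]$, so $\|\Teps-T'\|_{L^2(P)}^2\le4\E[\|Y\|^2\mathbf 1_{\|Y\|>r}]$. By Cauchy--Schwarz these three errors decay faster than any power of $n$. Since $\eta$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sre}]
We follow the reduction in \cite[Theorem 4]{MWMA}. Let $\Delta$ be the difference between the estimated soft rank and $\mathtt R$. Replacing the estimate by $\mathtt R$ changes $\mathtt{sRE}_{m,n}^2$ by at most
\[
\frac4m\sum_i\|\Delta(X_i)\|+\frac4n\sum_j\|\Delta(Y_j)\|.
\]
By independence, its mean square is at most $32\,\E\|\Delta\|_{L^2(P_\lambda)}^2/\min\{\lambda,1-\lambda\}$, which Theorem \ref{thm:upper} bounds. What remains is a $V$-statistic with a bounded kernel. Its bias, which comes from the diagonal terms, is $O(1/m+1/n)$. Its variance has the same order by the Efron--Stein inequality.
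\end{proof}

\end{document}
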